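\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\one}{\mathbf{1}}

\title{Least Absolute Deviation Regression Below $d/\eps^2$ Labels\\
via Variance-Reduced Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who sees a set of points in $\R^d$, but has to pay for their labels,
needs about $d/\eps^2$ labels to solve least absolute deviation ($\ell_1$)
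regression within a factor $1+\eps$. Can variance reduction lower this cost,
although the loss is neither smooth nor strongly convex? We show that it can,
and we determine by how much. If the learner may also request $k$ gradient-type
sums over the whole dataset, then for every fixed $k$ the number of labels
required is $\wt\Theta\big(d\,\eps^{-1-1/(2^{k+1}-1)}\big)$. One sum brings the
cost down to $d/\eps^{4/3}$, and $\Theta(\log\log(1/\eps))$ sums are necessary
and sufficient to reach $\wt O(d/\eps)$. Nothing is assumed about the data. The
upper bound extends to all Lipschitz convex finite sums. It also gives a
streaming algorithm for $\ell_1$ regression that makes $O(\log\log(1/\eps))$
passes and stores $\wt O(d/\eps)$ rows. A second form of variance reduction,
which uses only the unlabeled points, settles the case $k=0$ for every failure
probability $\delta$. The query complexity is
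$\wt\Theta\big((d+\log\frac1\delta)/\eps^2+d\log\frac1\delta/\eps\big)$, whereas
non-adaptive learners need $\Omega(d\log\frac1\delta/\eps^2)$ labels.
\end{abstract}

\section{Introduction}

Let $A$ be an $n\times d$ matrix with rows $a_1^\top,\ldots,a_n^\top$, and let
$y\in\R^n$ be a vector of labels. Least absolute deviation regression asks for a
minimizer $\beta^*$ of $L(\beta)=\|A\beta-y\|_1$. We write $L^*=L(\beta^*)$.
When $A$ is known and $y$ is hidden, \citet{CD21} and \citet{PPP21} proved that
$\wt\Theta(d/\eps^2)$ labels are necessary and sufficient to find $\wh\beta$
with $L(\wh\beta)\le(1+\eps)L^*$, at constant confidence. The same number of
rows is used by the sampling methods that solve this problem on large or
distributed data.

In such applications, holding many individual records is expensive, while adding
up one vector per record is cheap. It takes one pass over a stream, or one round
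of aggregation across machines. Variance reduction methods exploit this by
correcting a sampled objective with a few full gradients. The following model
counts the two resources separately.

\begin{definition}[Query complexity with $k$ gradient queries]\label{def:model}
The learner knows $A$. A \emph{label query} returns one entry $y_i$. A
\emph{gradient query} specifies score functions
$\phi_1,\ldots,\phi_n:\R\to[-1,1]$ and returns some $g\in\R^d$ with
\[
\Big|\beta^\top\Big(g-\sum_{i=1}^n\phi_i(y_i)\,a_i\Big)\Big|\le\tau\|A\beta\|_1
\quad\text{for all }\beta,\qquad\text{where }\tau=10^{-6}\eps .
\]
We let $\Mc_k(d,\eps,\delta)$ be the least $m$ for which some randomized
learner, using at most $m$ label queries and $k$ gradient queries in any
adaptive order, achieves $L(\wh\beta)\le(1+\eps)L^*$ with probability at least
$1-\delta$, for all $n$, $A$, $y$ and all legal ways of answering.
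\end{definition}

The scores $\phi_i(y_i)=\sign(a_i^\top\beta-y_i)$ give a subgradient of $L$, and
other scores give, for example, the gradients of its smoothed versions. Some
tolerance is needed, because one exact real number could encode all the labels.
Our results are the same for every smaller $\tau>0$. The quantity $\Mc_0$ is the
query complexity of \citet{CD21}.

Chen and Derezi\'nski observed that their analysis resembles variance reduction,
although their algorithm does not use it. The usual theory of variance reduction
relies on smoothness or curvature, and the $\ell_1$ loss has neither. This leads
to our question: how many labels can variance reduction save in robust
regression?

\subsection{Main Results}

Throughout, $\eps$ and $\delta$ are at most a small absolute constant. The
notation $\wt O(x)$ hides powers of $\log x$, and for streaming also powers of
$\log n$. Let
\[
\alpha_k=1+\frac1{2^{k+1}-1},\qquad\text{so that }\
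\alpha_0=2,\quad\alpha_1=\tfrac43,\quad\alpha_2=\tfrac87,\ \ldots
\]

\begin{theorem}\label{t:main}
For $0\le k\le\lceil\log_2\log_2(1/\eps)\rceil$,
\[
\Mc_k(d,\eps,\delta)\le O\big((k+1)\,d\,\eps^{-\alpha_k}\log^3(d/\eps\delta)\big).
\]
For $0\le k\le\frac12\log_2\log(1/\eps)$,
\[
\Mc_k(d,\eps,\delta)\ge d\,\eps^{-\alpha_k}\big/(k+2)^{O(k+1)}.
\]
\end{theorem}

Thus $\alpha_k$ is the exact exponent for every fixed $k$. At the top of the
first range we have $\eps^{-\alpha_k}\le2/\eps$. So $O(\log\log(1/\eps))$
gradient queries bring the number of labels down to $\wt O(d/\eps)$, and by the
lower bound this many are needed. The algorithm samples rows by Lewis weights
and solves linear programs on the sample. It has the following two consequences,
for $k$ in the first range.

\begin{corollary}\label{c:stream}
If the rows $(a_i,y_i)$ arrive in a stream in arbitrary order, then a
$(1+\eps)$-approximate solution can be found with probability $0.9$ in $k+2$
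passes, keeping $\wt O(d\,\eps^{-\alpha_k})$ vectors of $\R^{d+1}$ in memory
between arrivals.
\end{corollary}

\begin{corollary}\label{c:convex}
Let $f_1,\ldots,f_n:\R^d\to\R$ be convex and $1$-Lipschitz in an arbitrary norm,
and let $\Omega$ be a compact convex set of diameter at most $1$. With
probability $0.9$, the function $\frac1n\sum_if_i$ can be minimized over
$\Omega$ to additive error $\eps$ from $\wt O(d\,\eps^{-\alpha_k})$ uniformly
sampled functions and $k$ averages $\frac1n\sum_iz_i$. Each $z_i$ is a vector in
the dual unit ball, computed from $f_i$, the sample and the earlier averages.
\end{corollary}

Our second theorem concerns label queries alone. The known upper bound is
$O(d\log(d/\eps\delta)/\eps^2)$, which contains the product of $d$, $1/\eps^2$
and $\log(1/\delta)$. The best known lower bound is the sum of their three
pairwise products \citep{PPP21}. Neither is tight.

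\begin{theorem}\label{t:conf}
The query complexity of least absolute deviation regression is
\[
\Mc_0(d,\eps,\delta)=\wt\Theta\Big(\frac{d+\log(1/\delta)}{\eps^2}
+\frac{d\log(1/\delta)}{\eps}\Big),
\]
and three rounds of queries attain the upper bound. A learner that chooses all
its queries in advance needs $\Omega(d\log(1/\delta)/\eps^2)$ labels.
\end{theorem}

Both \citet{CD21} and \citet{MMWY22} remark that adaptivity seems to offer
little in regression. At high confidence it gains a polynomial factor. For
example, when $d=\log(1/\delta)=1/\eps$, the two complexities are $\eps^{-3}$
and $\eps^{-4}$, up to logarithms. We do not claim that the adaptive algorithm
runs in polynomial time.

\subsection{Key Technique: Variance-Reduced Uniform Convergence}

The robust uniform convergence of \citet{CD21} says that a sampled loss $\wt L$
satisfies $\wt L(\beta)-\wt L(\beta^*)=L(\beta)-L^*\pm\eps L(\beta)$.
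Subtracting the value at $\beta^*$ cancels the outliers. We also subtract a
linear term from each summand, and restore the total with a gradient query.
Given scores $\phi_i=\phi_i(y_i)$, the answer $g$, and a sample $S$ drawn with
probabilities $p_i$, let
\[
\wh L(\beta)=g^\top\beta+\frac1{|S|}\sum_{i\in S}
\frac{|a_i^\top\beta-y_i|-\phi_i\,a_i^\top\beta}{p_i}.
\]
We ask for high accuracy only where the excess loss is small.

\begin{definition}[Variance-reduced uniform convergence]
A function $\wh L$ has this property if, for all $\beta$ with
$\|A(\beta-\beta^*)\|_1\le4L^*$,
\[
\big|\wh L(\beta)-\wh L(\beta^*)-(L(\beta)-L^*)\big|
\le\tfrac12\,(L(\beta)-L^*)+\tfrac\eps2\,L^*.
\]
\end{definition}

Put $\gamma\approx d/|S|$. A chaining argument bounds the sampling error at
$\beta$ by about $\sqrt{\gamma L^*V(\beta)}+\gamma L^*$, where
\[
V(\beta)=\sum_i\big|\,|a_i^\top\beta-y_i|-|a_i^\top\beta^*-y_i|
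-\phi_i\,a_i^\top(\beta-\beta^*)\big| .
\]
If the scores form an optimal dual solution, then $V=L-L^*$, and
$\gamma\approx\eps$ suffices. The task is to find scores that are nearly as
good.

The standard choice, a subgradient at the previous iterate, does not work. Let
$d=1$ and $a_i=1$, with half of the labels equal to $0$ and half equal to $-1$.
An iterate just above $\beta^*=0$ is almost optimal and gives $\phi_i=1$ for all
$i$. Yet $V=2L^*$ at the optimal point $-1$. The sampled problem does have a
good dual solution, but only on the sampled rows. We extend it to the other rows
as follows: \emph{the score of row $i$ is the dual value that row $i$ would
receive if it were added to the sample}. This value depends only on $y_i$ and on
data already seen, so it is a legal score. By exchangeability, these scores are
about as good on the whole dataset as the dual solution is on the sample. One
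gradient query then turns a relative error $\Delta$ into $\sqrt{\gamma\Delta}$.
The errors are $\gamma^{1/2},\gamma^{3/4},\gamma^{7/8},\ldots$, which explains
the exponents $\alpha_k$.

For Theorem~\ref{t:conf} we subtract $|a_i^\top\beta|$ instead, since its sum is
known without any labels. The remainder is large only on rows where both the
prediction and the residual are large. One extra round of queries finds a
sampling distribution that covers those rows.

\subsection{Related Work}

The query complexity of least squares is $\Theta(d/\eps)$ \citep{CP19}.
\citet{MMWY22} extended the $\ell_1$ results above to all $\ell_p$ losses and to
$M$-estimators. With full access to the data, \citet{RR26} recently constructed
$\ell_1$ sparsifiers with $O(d/\eps^2)$ rows. All of these bounds for $\ell_1$
are quadratic in $1/\eps$. Exact linear programming in a stream is possible with
$\Omega(d)$ passes \citep{AKZ19}. For fixed $p\in(1,2]$, iterative refinement
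solves $\ell_p$ regression to high accuracy through few small subproblems
\citep{JLLS24}, but its guarantees degenerate as $p\to1$.

Correcting a sampled objective by a full gradient is the idea behind SVRG
\citep{JZ13}, DANE \citep{SSZ14}, statistical preconditioning \citep{HXBBM20}
and variance-reduced Newton methods \citep{D22}. Their analyses assume
smoothness. For non-smooth losses, the variance-reduced methods of \citet{DLS18}
and \citet{SWD21} take a number of steps polynomial in $1/\eps$. The exponent
$3/4$ is familiar from the quantile expansion of \citet{B66}, and \citet{CLZ19}
obtain doubly exponential convergence for multi-round quantile regression. These
two results assume a statistical model with a regular noise density. We know of
no earlier worst-case bound that improves the exponent $2$ using a bounded
number of gradient queries.

Three ingredients of our proofs come from earlier work. \citet{CLY24} used the
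non-negativity of Bregman divergences to get a $d/\eps$ term in the sample
complexity of empirical risk minimization, with the optimal subgradients
appearing only in the analysis. \citet{ACSZ23} turned leave-one-out bounds into
high-probability bounds by averaging over prefixes of a sample and combining a
forward and a backward martingale. We apply their device to dual variables,
uniformly over $\beta$. The entropy estimates for Lewis weights go back to
\citet{BLM89}, and related relative-error sampling bounds were proved by
\citet{MO24}. Finally, a gradient query is a vector-valued statistical query
\citep{FGV17}, and our sequence of scales resembles the grids used for batched
bandits \citep{PRCS16}.

\section{Preliminaries}\label{s:prelim}

We may assume that $A$ has full column rank and no zero rows. The letter $C$
denotes an absolute constant that may change from line to line. Sums over
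multisets count multiplicities. An $s$-net of a set $K$ is a subset of $K$ that
comes within distance $s$ of every point of $K$.

\paragraph{Lewis weights.}
Let $B$ be a matrix with nonzero rows $b_j^\top$ such that
$\|Bu\|_1\le\|Au\|_1\le2\|Bu\|_1$ for all $u$. We take $B=A$, except in the
streaming algorithm. By the theorem of \citet{L78}, there is a positive definite
matrix $Q$ with $Q=\sum_jb_jb_j^\top/(b_j^\top Q^{-1}b_j)^{1/2}$. Define
\[
w_i=(a_i^\top Q^{-1}a_i)^{1/2},\qquad W=\sum_iw_i,\qquad p_i=w_i/W .
\]
For $B=A$, the $w_i$ are the $\ell_1$ Lewis weights and $W=d$.

\begin{lemma}\label{l:lewis}
We have $d\le W\le2d$, and $|a_i^\top u|\le w_i\|Au\|_1$ for all $i$ and $u$.
For every set $I$ of at most $N$ rows and every $s>0$, the ball
$\{u:\|Au\|_1\le1\}$ has an $s$-net of size at most $\exp(C\log(2dN)/s)$ in the
seminorm $\max_{i\in I}|a_i^\top u|/w_i$.
\end{lemma}

\paragraph{Concentration.}
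We need a uniform bound for martingales whose main term is proportional to the
mean.

\begin{lemma}\label{l:chain}
Fix a seminorm on $\R^d$. Let $K$ lie within distance $D$ of a point $u_0$, and
suppose that $K$ has an $s$-net of size at most $e^{H/s}$ for every $s>0$. Let
$X_1,\ldots,X_m:\R^d\to[0,\infty)$ be random functions on a finite probability
space, adapted to a filtration $(\mathcal F_t)$, each $2$-Lipschitz and zero at
$u_0$. Put $\bar X_t(u)=\E[X_t(u)\mid\mathcal F_{t-1}]$. For any
$\theta,\delta\in(0,1]$, with probability $1-\delta$, all $u\in K$ satisfy
\[
\Big|\sum_t\big(X_t(u)-\bar X_t(u)\big)\Big|\le\theta\sum_t\bar X_t(u)
+\frac{C\log^2(2m)}{\theta}\Big(H+D\log\frac{2m}{\delta}\Big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:prelim}. We also use Talagrand's
concentration inequality.

\begin{fact}[see \citealp{B02}]\label{f:tal}
Let $X_1,\ldots,X_m$ be i.i.d.\ random continuous functions from a compact set
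$K\subset\R^d$ to $[0,M]$, with $\E X_1(u)^2\le\sigma^2$ for all $u$. Let
$Z=\sup_{u\in K}|\frac1m\sum_tX_t(u)-\E X_1(u)|$. Then
$Z\le C(\E Z+\sigma\sqrt{\lambda/m}+M\lambda/m)$ with probability
$1-e^{-\lambda}$.
\end{fact}

\section{Near-optimal Analysis with Gradient Queries}\label{s:upper}

We prove the upper bound of Theorem~\ref{t:main} in a setting that also covers
the two corollaries. Let $p$ be a distribution on $[n]$. For each $i$, let
$f_i:\R^d\to\R$ be convex and $1$-Lipschitz in a seminorm $\|\cdot\|_{(i)}$. Let
$\beta^*$ minimize $F=\sum_ip_if_i$ over a closed convex set $\Omega$, and put
$G=F-F(\beta^*)$.

\begin{definition}\label{d:width}
Let $K$ be compact and convex, with $\beta^*\in K\subseteq\Omega$. The problem
has \emph{width} $D\ge d$ on $K$ if the following hold.
\begin{enumerate}
\item[(W1)] For $u\in K$, we have $\max_i\|u-\beta^*\|_{(i)}\le D$ and
$\sum_ip_i\|u-\beta^*\|_{(i)}\le1$.
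\item[(W2)] For every set $I$ of at most $N$ indices and every $s>0$, the set
$K$ has an $s$-net of size at most $\exp(D\log(2DN)/s)$ in
$\max_{i\in I}\|\cdot\|_{(i)}$.
\item[(W3)] For $u\in\Omega\setminus K$, the segment from $\beta^*$ to $u$
contains a point of $K$ where $G\ge\frac12$.
\end{enumerate}
\end{definition}

A \emph{slope field} is a family $z=(z_i)$ of vectors with
$|z_i^\top u|\le\|u\|_{(i)}$ for all $u$. Subgradients of $f_i$ satisfy this
bound. A gradient query for $z$ returns some $g$ with
$|(g-\sum_ip_iz_i)^\top(u-\beta^*)|\le\tau$ for all $u\in K$. Given $z$, $g$ and
a multiset $S$ of indices, define
\[
\wh F_S(u)=g^\top u+\frac1{|S|}\sum_{i\in S}\big(f_i(u)-z_i^\top u\big).
\]
Suppose that this convex function has a minimizer $\beta_S$ on $\Omega$. By the
optimality condition, there are subgradients
$\zeta_i(S)\in\partial f_i(\beta_S)$, one for each distinct $i\in S$, such that
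\begin{equation}\label{e:kkt}
\Big(g+\frac1{|S|}\sum_{i\in S}\big(\zeta_i(S)-z_i\big)\Big)^{\!\top}(u-\beta_S)\ge0
\qquad\text{for all }u\in\Omega .
\end{equation}
We choose $\beta_S$ and the $\zeta_i(S)$ by a fixed rule that looks only at $g$
and the data of the multiset $S$, and not at the order in which $S$ was drawn.
If there is no minimizer, we set $\zeta_i(S)=0$ and choose $\beta_S$
arbitrarily.

\paragraph{The algorithm.}
Start with $z=0$ and $g=0$. Stage $r=0,1,\ldots,k$ is as follows.
\begin{enumerate}
\item Draw fresh independent indices $i_1,\ldots,i_{2T}$ from $p$ and read their
functions. Let $S_t$ be the multiset $\{i_1,\ldots,i_t\}$.
\item If $r=k$, output $\wh F=\wh F_{S_{2T}}$ and $\wh\beta=\beta_{S_{2T}}$.
\item Otherwise, writing $S+i$ for $S$ with one more copy of $i$, define
\[
z_i^+=\frac1T\sum_{t=T+1}^{2T}\zeta_i(S_{t-1}+i)\qquad\text{for every }i\in[n].
\]
Make a gradient query for $z^+$, and replace $(z,g)$ by $z^+$ and the answer.
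\end{enumerate}
By induction on the stages, $z_i^+$ is determined by $f_i$ together with the
functions already read and the answers already received. So the query can be
specified without reading $f_i$. The algorithm does not use $K$.

\begin{theorem}\label{t:general}
Suppose that the problem has width $D$ on $K$ and that $\tau\le10^{-6}\eps$. For
some $T=O\big(D\eps^{-\alpha_k}\log^3(D(k+1)/\eps\delta)\big)$, with probability
$1-\delta$ we have $G(\wh\beta)\le\eps/4$ and
\[
\big|\wh F(u)-\wh F(\beta^*)-G(u)\big|\le\tfrac12G(u)+\tfrac\eps8
\qquad\text{for all }u\in K .
\]
\end{theorem}

The proof uses the following version of Lemma~\ref{l:chain}, which has no
dependence on $n$. It is proved in Appendix~\ref{a:upper}.

\begin{lemma}\label{l:fresh}
Let $i_1,\ldots,i_m$ be independent draws from $p$. For $t\le m$ and $i\in[n]$,
let $h_{t,i}\ge0$ be a function determined by $i_1,\ldots,i_{t-1}$, which is
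zero at $\beta^*$ and $2$-Lipschitz in $\|\cdot\|_{(i)}$. Put
$\bar h_t=\sum_ip_ih_{t,i}$. For $\theta\in(0,1]$, with probability $1-\delta$,
all $u\in K$ satisfy
\[
\Big|\sum_t\big(h_{t,i_t}(u)-\bar h_t(u)\big)\Big|
\le\theta\sum_t\bar h_t(u)+\frac{CD\log^3(2Dm/\delta)}{\theta}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{t:general}}

We measure the quality of a slope field by
\[
V_z(u)=\sum_ip_i\,|\psi_i(u;z_i)|,\qquad\text{where}\quad
\psi_i(u;v)=f_i(u)-f_i(\beta^*)-v^\top(u-\beta^*).
\]
Each $\psi_i(\cdot\,;z_i)$ is zero at $\beta^*$ and $2$-Lipschitz in
$\|\cdot\|_{(i)}$. A stage uses Lemmas~\ref{l:chain} and~\ref{l:fresh} at most
$4T$ times, each with failure probability $\delta/(4T(k+1))$. The additive terms
are then at most $\Gamma/\theta$, where $\Gamma=CD\log^3(2DT(k+1)/\delta)$. Let
$\gamma$ be any number with $\gamma\ge\Gamma/T$.

\begin{lemma}[One stage]\label{l:stage}
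Suppose that a stage begins with $V_z\le5G+\Delta$ on $K$. Let
$\theta\le\frac1{10}$, and suppose that
$\eta:=\theta\Delta+2\gamma/\theta+\tau<\frac14$. Conditionally on the earlier
stages, with probability $1-\delta/(k+1)$:
\begin{enumerate}
\item[(i)] for $T<t\le2T$, the function
$\wh G_t=\wh F_{S_t}-\wh F_{S_t}(\beta^*)$ satisfies
$|\wh G_t-G|\le\frac12G+\eta$ on $K$, and $G(\beta_{S_t})\le2\eta$;
\item[(ii)] $V_{z^+}\le5G+9\eta+8\gamma$ on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the sampled objectives.} By definition,
\[
\wh G_t(u)-G(u)=\Big(g-\sum_ip_iz_i\Big)^{\!\top}(u-\beta^*)
+\frac1t\sum_{i\in S_t}\psi_i(u;z_i)-\sum_ip_i\psi_i(u;z_i).
\]
Apply Lemma~\ref{l:fresh} to the positive and negative parts of the $\psi_i$. On
$K$ this gives
\[
|\wh G_t-G|\le\tau+\theta V_z+2\gamma/\theta\le\tfrac12G+\eta .
\]
For $u\in\Omega\setminus K$, the point given by (W3) has
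$\wh G_t\ge\frac14-\eta>0$. Since $\wh G_t$ is convex and zero at $\beta^*$,
also $\wh G_t(u)>0$. Hence $\wh G_t$ attains its minimum over $\Omega$, and only
in $K$. At the minimizer,
\begin{equation}\label{e:min}
0\ge\wh G_t(\beta_{S_t})\ge\tfrac12G(\beta_{S_t})-\eta\ge-\eta .
\end{equation}
This proves (i).

\emph{Step 2: the dual solution is good on the sample.} Fix $t$, write $S=S_t$,
and for $i\in S$ let
\[
E_i(u)=f_i(u)-f_i(\beta_S)-\zeta_i(S)^\top(u-\beta_S)\ge0 .
\]
The average of $E_i(u)$ over $S$ equals $\wh G_t(u)-\wh G_t(\beta_S)$ minus the
left side of \eqref{e:kkt}. By \eqref{e:min}, it is at most $\wh G_t(u)+\eta$
for $u\in\Omega$. Moreover $\psi_i(u;\zeta_i(S))=E_i(u)-E_i(\beta^*)$.
Therefore, for $u\in K$,
\begin{equation}\label{e:in}
Y_t(u):=\frac1t\sum_{i\in S_t}|\psi_i(u;\zeta_i(S_t))|
\le\wh G_t(u)+2\eta\le\tfrac32G(u)+3\eta .
\end{equation}

\emph{Step 3: from the sample to all indices.} For $T<t\le2T$, let
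\[
h_{t,i}(u)=|\psi_i(u;\zeta_i(S_{t-1}+i))|,\qquad
X_t(u)=h_{t,i_t}(u)=|\psi_{i_t}(u;\zeta_{i_t}(S_t))| .
\]
We compare $\sum_tX_t$ with two different sums of conditional means. Neither
comparison conditions on the event of Step~1.

First condition on $i_1,\ldots,i_T$ and reveal the other indices in order. The
functions $h_{t,i}$ are determined by $i_1,\ldots,i_{t-1}$. So
Lemma~\ref{l:fresh}, with parameter $\frac12$, gives
$\sum_t\bar h_t\le2\sum_tX_t+4\Gamma$ on $K$.

Next condition on the multiset $S_{2T}$ and reveal
$i_{2T},i_{2T-1},\ldots,i_{T+1}$. Just before $i_t$ is revealed, the multiset
$S_t$ is known and $i_t$ is uniform in it. The vectors $\zeta_i(S_t)$ depend
only on this multiset, so the conditional mean of $X_t$ is $Y_t$. Apply
Lemma~\ref{l:chain} with parameter $\frac12$ and the seminorm
$\max_{i\in S_{2T}}\|\cdot\|_{(i)}$, using (W1) and (W2). This gives
$\sum_tX_t\le\frac32\sum_tY_t+2\Gamma$ on $K$.

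Finally, $|\psi_i(u;v)|$ is convex in $v$. Together with \eqref{e:in}, we obtain
\[
V_{z^+}\le\frac1T\sum_t\bar h_t\le\frac3T\sum_tY_t+8\gamma
\le\tfrac92G+9\eta+8\gamma\qquad\text{on }K.\qedhere
\]
\end{proof}

Now take $\gamma=(10^{-6}\eps)^{\alpha_k}$. The requirement $T\ge\Gamma/\gamma$
is met by a $T$ of the stated order. Let $e_r=\gamma^{1-2^{-r}}$. This sequence
decreases from $e_0=1$ to $e_{k+1}=10^{-6}\eps\ge\tau$.

We claim that stage $r$ begins with $V_z\le5G+1000\,e_r$ on $K$. For $r=0$ this
follows from (W1). Given the claim for $r$, apply Lemma~\ref{l:stage} with
$\theta=\gamma^{2^{-r-1}}/20$. Then
\[
\eta\le(50+40+1)\,e_{r+1}\le91\sqrt\gamma<\tfrac14,\qquad
9\eta+8\gamma\le827\,e_{r+1},
\]
which gives the claim for $r+1$. In stage $k$ we have
$\eta\le91e_{k+1}\le\eps/8$, and part (i) of the lemma completes the proof.\qed

\subsection{Proofs of the Upper Bound in Theorem~\ref{t:main} and the Corollaries}

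For $\ell_1$ regression, take $p$ from Section~\ref{s:prelim}, $\Omega=\R^d$ and
$R=4L^*$. Set
\[
f_i(u)=\frac{|a_i^\top u-y_i|}{Rp_i},\qquad
\|u\|_{(i)}=\frac{|a_i^\top u|}{Rp_i},\qquad
K=\{u:\|A(u-\beta^*)\|_1\le R\}.
\]
Then $F=L/R$, and Lemma~\ref{l:lewis} gives (W1) and (W2) with $D=O(d)$. On the
boundary of $K$ we have $L\ge R-L^*$, so $G\ge\frac12$ there, which is (W3). A
slope field has the form $z_i=\phi_ia_i/(Rp_i)$ with $|\phi_i|\le1$, so the
gradient queries are those of Definition~\ref{def:model}.

The unknown $R$ is a common scale factor, and the algorithm is run without it.
Theorem~\ref{t:general} gives $L(\wh\beta)-L^*\le R\eps/4=\eps L^*$, as well as
variance-reduced uniform convergence, from $2T(k+1)$ labels. If $L^*=0$, the
same analysis applies for every $R>0$, and we let $R\to0$.

For Corollary~\ref{c:stream}, the first pass builds a matrix $B$ with
$d\,\mathrm{polylog}(n)$ rows. This is the usual merge-and-reduce scheme,
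applied to the theorem that $O(d\log d/\xi^2)$ rescaled rows of any matrix
preserve all its $\ell_1$ norms within $1\pm\xi$ \citep{CP15}. After that, $w_i$
can be computed from $a_i$. The second pass computes $W$ and draws the samples
of all stages by weighted reservoir sampling. Each further pass answers one
gradient query exactly, because the score of a row is computable from that row
and the stored data. These answers do not depend on the samples of later stages,
so the analysis applies.

For Corollary~\ref{c:convex}, let $p$ be uniform and $K=\Omega$. There is an
$s$-net of size $(1+2/s)^d\le e^{2d/s}$, so the width is $2d$.\qed

\section{Near-optimal Analysis at High Confidence}\label{s:conf}

This section proves the upper bound of Theorem~\ref{t:conf}. Write
$\lambda=\log(1/\delta)$ and $\Lambda=\log(d\lambda/\eps)$, and use the Lewis
weights of $A$. We may assume that $1/\eps$ is a power of two.

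\begin{theorem}\label{t:confupper}
Three rounds of label queries, of total size
$O\big(\Lambda^3((d+\lambda)/\eps^2+d\lambda/\eps)\big)$, suffice to find a
$(1+\eps)$-approximate solution with probability $1-O(\delta)$.
\end{theorem}

The first round finds $\beta_0$ with $L(\beta_0)\le2L^*$. By Theorem~1.1 of
\citet{CD21}, this takes $O(d\log(d/\delta))$ non-adaptive queries. Replace $y$
by $y-A\beta_0$. We split the loss as
\[
L(u)=\|Au\|_1-\Phi(u)+\|y\|_1,\qquad\Phi=\sum_ic_i,\qquad
c_i(u)=2\min\big\{(\sign(y_i)\,a_i^\top u)_+,\ |y_i|\big\}.
\]
The learner will estimate $\Phi$ by a non-negative combination $\wh\Phi$ of the
$c_i$, and output a minimizer of $\|Au\|_1-\wh\Phi(u)$. If $y=0$, this output is
optimal. Otherwise we assume in the analysis that $\|y\|_1=\frac18$, which is
allowed because the procedure commutes with rescaling $y$. Then
$L^*\ge\frac1{16}$, $\Phi\le\frac14$, and $\beta^*$ lies in
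$K=\{u:\|Au\|_1\le1\}$.

It is enough to ensure that
\begin{equation}\label{e:goal}
|\wh\Phi-\Phi|\le\eps/32\quad\text{on }K .
\end{equation}
Indeed, $c_i(tu)\le t\,c_i(u)$ for $t\ge1$, so \eqref{e:goal} gives
$\wh\Phi(u)\le\frac12\|Au\|_1$ outside $K$. The objective is thus positive
outside $K$ and zero at the origin. Its minimizer lies in $K$ and has excess
loss at most $\eps/16\le\eps L^*$.

To remove the dependence on $n$, draw a pool of $N$ rows independently from $p$,
without reading their labels, and renumber them $1,\ldots,N$. Put
\[
x_i(u)=\frac{|a_i^\top u|}{w_i},\qquad v_i=\frac{|y_i|}{w_i},\qquad
\Phi_N(u)=\frac dN\sum_{i\le N}\frac{c_i(u)}{w_i}.
\]
By Lemma~\ref{l:lewis}, $x_i\le1$ on $K$, and both $x_i$ and $c_i/w_i$ are
$2$-Lipschitz in $\|A\cdot\|_1$. Apply Hoeffding's inequality on a net of $K$ of
size $(Cd/\eps)^d$. For some $N=\mathrm{poly}(d\lambda/\eps)$, with probability
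$1-\delta$, all $u\in K$ satisfy
\begin{equation}\label{e:pool}
|\Phi_N(u)-\Phi(u)|\le\frac\eps{64},\qquad
\frac dN\sum_{i\le N}x_i(u)\le2,\qquad
\frac dN\sum_{i\le N}\min\{v_i,1\}\le1 .
\end{equation}
Fix such a pool. The second round finds the rows that should be oversampled.

\begin{lemma}\label{l:reweight}
From $O(\Lambda d(1/\eps^2+\lambda/\eps))$ non-adaptive queries, one can compute
$r_1,\ldots,r_N\ge1$ with mean $\bar r\le1+C\Lambda/(d\eps)$ such that, with
probability $1-2\delta$,
\[
\frac dN\sum_{i\le N}\frac{\min\{x_i(u),v_i\}^2}{r_i}\le C\Lambda^2\eps
\qquad\text{for all }u\in K .
\]
The labels are used only through the order of the observed values $v_i$.
\end{lemma}

The proof is in Appendix~\ref{a:conf}.

\begin{proof}[Proof of Theorem~\ref{t:confupper}]
In the third round, draw $m$ pool rows independently with probabilities
$q_i=(1+r_i/\bar r)/(2N)$. Let $\wh\Phi$ be the average of
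$X(u)=d\,c_i(u)/(Nq_iw_i)$ over these draws. Then $\E X=\Phi_N$. Since
$c_i/w_i\le2\min\{x_i,v_i\}$, on $K$ we have $0\le X\le4d$ and
\[
\E X(u)^2\le\frac{8d^2\bar r}{N}\sum_{i\le N}\frac{\min\{x_i(u),v_i\}^2}{r_i}
\le C\Lambda^2\eps d\,\bar r\le C\Lambda^3(\eps d+1).
\]
Let $Z=\sup_K|\wh\Phi-\Phi_N|$. The function $X$ is zero at the origin and
$2$-Lipschitz in the seminorm $2d\max_{i\le N}x_i(\cdot)$. So
Lemma~\ref{l:chain} applies with $D=2d$ and $H=O(d\Lambda)$. Integrating its
tail bound, and using $\Phi_N\le1$ and $\log m=O(\Lambda)$, we get
$\E Z\le\theta+Cd\Lambda^3/(\theta m)$ for every $\theta\in(0,1]$. Choose
$\theta=\sqrt{d\Lambda^3/m}$. By Fact~\ref{f:tal}, with probability $1-\delta$,
\[
Z\le C\Big(\sqrt{\frac{d\Lambda^3}{m}}
+\sqrt{\frac{\Lambda^3(\eps d+1)\lambda}{m}}+\frac{d\lambda}{m}\Big).
\]
This is at most $\eps/64$ for an $m$ of the stated order. Together with
\eqref{e:pool}, it proves \eqref{e:goal}.
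\end{proof}

\section{Lower Bounds}\label{s:lower}

We begin with the lower bound of Theorem~\ref{t:main}.

\begin{theorem}\label{t:lower}
Let $0\le k\le\frac12\log_2\log(1/\eps)$ and $b=100(k+1)$. For every tolerance
$\tau>0$, a learner that makes $k$ gradient queries and succeeds with
probability $2/3$ needs at least $d\,\eps^{-\alpha_k}/b^{5k+8}$ label queries.
\end{theorem}

As in \citet{CD21}, the matrix consists of $d$ blocks, where block $j$ has many
copies of the $j$th basis vector. So the problem splits into $d$ median
problems. In place of a biased coin, we use a label distribution $P$ on
$\{0,1,\ldots,N\}$, where $N=b^k$, with structure at $k+1$ scales. We describe
$P$ by the vector $q\in\R^N$ with $q_a=P(y<a)-\frac12$. The slope of
$x\mapsto\E_P|x-y|$ on the interval $(a-1,a)$ is $2q_a$. A gradient query
amounts to one linear measurement of $q$ in each block. We build $q$ so that
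each measurement uncovers only one scale.

Set
\[
\gamma=(30N\eps)^{\alpha_k},\qquad\kappa=\gamma^{2^{-k-1}},\qquad
\rho_r=\gamma\,\kappa^{-2^r}\quad(0\le r\le k+1).
\]
Then $\rho_0=30N\eps$, $\rho_{k+1}=1$, $\rho_{r-1}^2=\gamma\rho_r$ and
$\rho_{r-1}\le\kappa\rho_r$. Because $\eps$ is small, our range of $k$ gives
$\gamma\le\sqrt\eps$, and hence
$\kappa\le\exp(-\frac14\sqrt{\log(1/\eps)})\le b^{-3k-4}$.

We define $q^r=\mu^r+\xi^r\in\R^{b^r}$ recursively, with $\mu^r$ deterministic.
Let $\mu^0=0$ and $\xi^0=s\rho_0$, where $s$ is a uniform sign. For $r\ge1$,
split $\R^{b^r}$ into $b$ consecutive pieces, indexed by $c\in[b]$. Draw $J$
uniformly from $[b]$, and set
\[
\mu^r_{(c)}=\mu^{r-1}+c\rho_r\one,\qquad\xi^r_{(c)}=Z_c-J\rho_r\one .
\]
Here $Z_J=\xi^{r-1}$. The other $Z_c$ are independent centered Gaussian vectors
with covariance $b^2\Sigma$, where $\Sigma=\E[\xi^{r-1}(\xi^{r-1})^\top]$. Piece
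$J$ of $q^r$ equals $q^{r-1}$. Following the chosen pieces downward leads to a
coordinate $a^*$ with $q^r_{a^*}=s\rho_0$.

\begin{claim}\label{c:hide}
A procedure that makes $r$ adaptive exact linear measurements of $q^r$, and is
then told $a^*$, guesses $s$ with probability at most $\frac12+2r/b$.
\end{claim}

\begin{proof}
The case $r=0$ is clear. For $r\ge1$, fix the coins of the procedure, and let
its first measurement vector have pieces $v_1,\ldots,v_b$. Put
$\sigma_c^2=v_c^\top\Sigma v_c$, and let $c_0$ maximize $\sigma_c$. The event
$J=c_0$ has probability $1/b$. Outside this event, form $q'$ from $q^r$ by
replacing $Z_{c_0}$ with
\[
Z_{c_0}-\frac{v_J^\top\xi^{r-1}}{\sigma_{c_0}^2}\,\Sigma v_{c_0}.
\]
(If $\sigma_{c_0}=0$, then $v_J^\top\xi^{r-1}=0$ almost surely, and we change
nothing.) Given $J$ and $\xi^{r-1}$, this shifts a Gaussian vector by
Mahalanobis distance $|v_J^\top\xi^{r-1}|/(b\sigma_{c_0})$. That distance bounds
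the change in total variation, and its expectation is at most $1/b$.

The first measurement of $q'$ does not depend on $\xi^{r-1}$, because the shift
cancels the contribution of piece $J$. Also, given $J$ and the Gaussian vectors,
$q'$ is an affine function of $q^{r-1}$. So a run on $q'$ can be simulated with
$r-1$ measurements of $q^{r-1}$. The claim follows by induction.
\end{proof}

The next claim shows that individual labels reveal almost nothing. Let $P$ and
$P^0$ be the signed measures of total mass one that correspond to $q^k$ and
$\mu^k$. Call $q^k$ \emph{valid} if $P\ge0$.

\begin{claim}\label{c:chi}
The measure $P^0$ is a probability distribution, and
$\chi^2:=\sum_a(P(a)-P^0(a))^2/P^0(a)$ satisfies $\E\chi^2\le b^{3k+3}\gamma$.
Moreover, $q^k$ is valid with probability at least $0.99$.
\end{claim}

So a learner that reads far fewer than $1/\gamma$ labels in a block can hardly
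guess $s$, and a wrong guess costs $\rho_0$. Appendix~\ref{a:lower} proves
Claim~\ref{c:chi} and completes the proof of Theorem~\ref{t:lower}.

We turn to Theorem~\ref{t:conf}. The bound $\Omega((d+\log(1/\delta))/\eps^2)$
is Theorem~5.1 of \citet{CD21}, and for $d=1$ it dominates the other term. It
remains to prove the following.

\begin{theorem}\label{t:lowerconf}
For $d\ge2$, we have $\Mc_0(d,\eps,\delta)=\Omega(d\log(1/\delta)/\eps)$. For
all $d$, non-adaptive learners need $\Omega(d\log(1/\delta)/\eps^2)$ labels.
\end{theorem}

\begin{proof}
Consider a learner with $m$ queries. Take $d$ blocks of $n'\ge2m$ copies of the
basis vectors, and one extra row $n'\one^\top$ with label $n'$. Let $n'$ be
large, and fix $\nu\in[2\eps,3\eps]$ with $\nu n'$ an integer. Choose a block
$J$ uniformly, and give label $1$ to a uniformly random set of $\nu n'$ of its
rows. All other labels in the blocks are $0$. Then
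\begin{align*}
\frac{L(\beta)}{n'}&=\sum_{j\ne J}|\beta_j|+\Big|\sum_j\beta_j-1\Big|
+(1-\nu)|\beta_J|+\nu|\beta_J-1|\\
&\ge(1+\nu)|1-\beta_J|+(1-\nu)|\beta_J| .
\end{align*}
The $J$th basis vector has value $1-\nu$, so a successful output has value at
most $1-\nu/2$. If $\beta_J\le\frac23$, the value is at least $1-\nu/3$. If
$\beta_J$ and another coordinate both exceed $\frac23$, it is at least $1$.
Hence a successful output identifies $J$.

Fix the coins, and run the learner with all block labels equal to $0$. Say that
it reads $m_j$ labels in block $j$. Its output is unsuccessful for at least
$d-1$ values of $J$. For each of them, the true run coincides with this run with
probability at least $(1-2\nu)^{m_J}$. By convexity,
$\delta\ge\frac12(1-6\eps)^{m/(d-1)}$, which proves the first bound.

For the second bound, drop the extra row. Give block $J$ independent $\pm1$
labels with mean $4\eps s$, where $s$ is a uniform sign, and let all other
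labels be $0$. With probability $1-o(1)$ as $n'\to\infty$, we have
$L^*\le(1-2\eps)n'$, while $s\beta_J\le0$ implies $L(\beta)\ge n'$. So a
successful output determines $s$ once $J$ is known. The two coins have KL
divergence $O(\eps^2)$. By the Bretagnolle--Huber inequality, any test based on
$m_J$ tosses errs with probability at least $\frac14e^{-C\eps^2m_J}$.
Non-adaptive queries are independent of $J$, so $\E m_J\le m/d$. Convexity gives
$\delta\ge\frac14e^{-C\eps^2m/d}$.
\end{proof}

\section{Conclusions and Future Directions}

Nearly all of the $d/\eps^2$ cost of least absolute deviation regression goes
into estimating a few $d$-dimensional averages. Once these are supplied,
$\wt O(d/\eps)$ labels are enough, and we found the exact exponent for each
fixed number of averages. With label queries alone, we determined the joint
dependence on $d$, $\eps$ and $\log(1/\delta)$ up to logarithmic factors, and
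showed that adaptivity is needed to attain it.

Several questions remain. Our lower bound stops at about $\log\log(1/\eps)$
gradient queries, and we do not know whether polylogarithmically many can beat
$d/\eps$ labels. Our scores require solving linear programs for each row, so a
cheaper rule with the same guarantee would be useful in practice. Finally, the
estimator of Section~\ref{s:conf} minimizes a difference of convex functions. Can
its query complexity be attained in polynomial time?

\appendix

\section{Additional Proofs from Section~\ref{s:prelim}}\label{a:prelim}

\begin{proof}[Proof of Lemma~\ref{l:lewis}]
Change basis so that $Q=I$. Then $w_i=\|a_i\|_2$. Write $b_j=\omega_jv_j$, with
$\omega_j>0$ and unit vectors $v_j$. We have $\sum_j\omega_jv_jv_j^\top=I$ and
$\sum_j\omega_j=d$. Let $\mathbf g$ be a standard Gaussian vector. Taking
expectations in $\|B\mathbf g\|_1\le\|A\mathbf g\|_1\le2\|B\mathbf g\|_1$ gives
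$d\le W\le2d$. Next,
\[
\|u\|_2^2=\sum_j\omega_j(v_j^\top u)^2\le\|u\|_2\|Bu\|_1 .
\]
So $\|u\|_2\le\|Au\|_1$, and hence $|a_i^\top u|\le w_i\|Au\|_1$.

Let $K$ be the ball in the statement. For $u\in K$ we have $|v_j^\top u|\le1$
and $\sum_j\omega_j|v_j^\top u|\le1$. With $q=2+\log d$, H\"older's inequality
gives
\[
\E\sup_{u\in K}\mathbf g^\top u
=\E\sup_{u\in K}\sum_j\omega_j(v_j^\top\mathbf g)(v_j^\top u)
\le\E\Big(\sum_j\omega_j|v_j^\top\mathbf g|^q\Big)^{1/q}\le C\sqrt{\log(2d)} .
\]
We use two inequalities from \citet[Section~3.3]{LT91}. By Sudakov's inequality,
$K$ is covered by $\exp(C(\E\sup_K\mathbf g^\top u)^2/r^2)$ Euclidean balls of
radius $r$. By the dual Sudakov inequality, for any seminorm, a Euclidean ball
of radius $r$ is covered by $\exp(Cr^2(\E\|\mathbf g\|)^2/t^2)$ seminorm balls
of radius $t$. Our seminorm is a maximum over at most $N$ unit vectors, so
$\E\|\mathbf g\|\le C\sqrt{\log(2N)}$. Take $r=\sqrt s$ and $t=s/2$, and pick a
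point of $K$ in each seminorm ball that meets $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Let $J=\lceil\log_2(2m)\rceil$ and $s_j=2^{-j}D$. For $u\in K$ and
$1\le j\le J$, let $u_j$ be a nearest point in a fixed $s_j$-net. For $j=0$ use
the base point $u_0$. Define $X_t^j(u)=(X_t(u_j)-2s_j)_+$. Then $X_t^0=0$, and
the Lipschitz bound gives
\[
\max\{0,\,X_t(u)-4s_j\}\le X_t^j(u)\le X_t(u).
\]
So the increment $Z_t=X_t^j(u)-X_t^{j-1}(u)$ always satisfies
$|Z_t|\le\min\{8s_j,X_t(u)\}$. It depends on $u$ only through the pair
$(u_j,u_{j-1})$, which takes at most $e^{2H/s_j}$ values.

Fix one such pair and let $\eta=\theta/(8s_jJ)$. Write $\E_{t-1}$ for
expectation given $\mathcal F_{t-1}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_{t-1}e^{\pm\eta Z_t}\le
\exp\Big(\pm\eta\,\E_{t-1}Z_t+\eta\,\frac\theta J\,\E_{t-1}|Z_t|\Big).
\]
Apply Markov's inequality to the two resulting supermartingales, and take a
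union bound over pairs and levels. With probability $1-\delta$, for every $j$
and every $u\in K$,
\[
\Big|\sum_t(Z_t-\E_{t-1}Z_t)\Big|\le\frac\theta J\sum_t\bar X_t(u)
+\frac{8s_jJ}{\theta}\Big(\frac{2H}{s_j}+\log\frac{2J}\delta\Big).
\]
Here we used $\E_{t-1}|Z_t|\le\bar X_t(u)$. Now sum over $j$. The remainders
$X_t(u)-X_t^J(u)$ lie in $[0,4s_J]$, so they contribute at most $4s_Jm\le2D$.
\end{proof}

\section{Additional Proofs from Section~\ref{s:upper}}\label{a:upper}

\begin{proof}[Proof of Lemma~\ref{l:fresh}]
Extend the sequence to $N=m+\lceil CD^3m^2\log(2Dm/\delta)\rceil$ independent
draws. Condition on the multiset $I$ of all $N$ draws, and reveal
$i_1,\ldots,i_m$ in order. The conditional mean of $X_t=h_{t,i_t}$ is
\[
\bar X_t(u)=\frac1{N-t+1}\sum_{j=t}^Nh_{t,i_j}(u).
\]
By (W1) and (W2), Lemma~\ref{l:chain} applies to the seminorm
$\max_{i\in I}\|\cdot\|_{(i)}$ with $H=D\log(2DN)$. With probability
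$1-\delta/2$, this proves the desired bound with $\bar X_t$ in place of
$\bar h_t$.

Now condition only on $i_1,\ldots,i_{t-1}$. For $u\in K$, the value
$\bar X_t(u)$ is an average of at least $N-m$ independent variables in $[0,2D]$
with mean $\bar h_t(u)$. By (W1) and a volume comparison, $K$ has a $(1/m)$-net
of size at most $(1+2Dm)^d$ in $\max_{i\in[n]}\|\cdot\|_{(i)}$. Recall that
$d\le D$. By Hoeffding's inequality, with probability $1-\delta/2$ we have
$|\bar X_t-\bar h_t|\le1/m$ on this net for all $t$. Hence
$|\bar X_t-\bar h_t|\le5/m$ on $K$. So replacing $\bar X_t$ by $\bar h_t$
increases the additive term by at most $10$.
\end{proof}

\section{Additional Proofs from Section~\ref{s:conf}}\label{a:conf}

\begin{proof}[Proof of Lemma~\ref{l:reweight}]
Query $m=\lceil C\Lambda d(1/\eps^2+\lambda/\eps)\rceil$ independent uniform
rows of the pool. We treat each of the $O(\Lambda)$ levels
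$h\in\{\frac12,\frac14,\ldots,\eps\}$ separately.

\emph{Rows where a prediction is large.} Take an $(h/2)$-net of $K$ in the
seminorm $\max_{i\le N}x_i(\cdot)$. Let $\mathcal U_h$ consist of the sets
$\{i:x_i(u')\ge h/2\}$, for $u'$ in the net. This family does not depend on the
labels. By Lemma~\ref{l:lewis} and \eqref{e:pool},
\[
\log|\mathcal U_h|\le C\Lambda/h,\qquad|U|\le4N/(dh)\quad\text{for }U\in\mathcal U_h .
\]
For each $u\in K$, the set $\{i:x_i(u)>h\}$ is contained in a member of
$\mathcal U_h$.

\emph{Rows where the label is large.} Let $Y_h=\{i:v_i>h\}$. By \eqref{e:pool},
$|Y_h|\le N/(dh)$. Let $S_h$ be the multiset of the
$\min\{m,\lceil2m/(dh)\rceil\}$ draws with the largest $v_i$. By the Chernoff
bound, with probability $1-\delta$, at most $2m/(dh)$ draws fall in $Y_h$ for
every $h$. All of these draws then belong to $S_h$.

\emph{Greedy covering.} Start with counters $n_{h,i}=1$ for $i\le N$. Repeat the
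following $t=h/\eps$ times: choose $U\in\mathcal U_h$ that maximizes
$\sum_{i\in S_h\cap U}1/n_{h,i}$, and add $1$ to $n_{h,i}$ for every $i\in U$.
The successive maxima do not increase. Each draw contributes at most
$1+\frac12+\dots+\frac1t$ to their total. So at the end, every
$U\in\mathcal U_h$ satisfies
\begin{equation}\label{e:greedy}
\sum_{i\in S_h\cap U}\frac1{n_{h,i}}\le\frac{|S_h|(1+\log t)}{t}
\le\frac{C\Lambda\,m\eps}{dh^2}.
\end{equation}

\emph{From the sample to the pool.} Fix any $t+1$ members of $\mathcal U_h$. Let
the first $t$ define the counters, and call the last one $U$. This defines a
function $\xi_i=\one[i\in Y_h\cap U]/n_{h,i}$ with values in $[0,1]$. By the
lower-tail Chernoff bound, with probability $1-e^{-x}$,
\[
\frac mN\sum_{i\le N}\xi_i\le2\sum_{\text{draws }i}\xi_i+8x .
\]
There are at most $\exp(C\Lambda/\eps)$ such choices over all levels. Take
$x=C\Lambda/\eps+\lambda$, which is at most $m\eps/d$. With probability
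$1-\delta$ the inequality holds for all choices, including the greedy one. With
\eqref{e:greedy}, we obtain
\begin{equation}\label{e:level}
\frac dN\sum_{i\in Y_h\cap U}\frac1{n_{h,i}}\le\frac{C\Lambda\eps}{h^2}
\qquad\text{for all }h\text{ and all }U\in\mathcal U_h .
\end{equation}

Set $r_i=\max_hn_{h,i}$. Then
$\bar r\le1+\sum_h(h/\eps)\cdot4/(dh)\le1+C\Lambda/(d\eps)$. Finally, for
$u\in K$ we have $x_i(u)\le1$, so
\[
\min\{x_i(u),v_i\}^2\le\eps\,x_i(u)+\sum_h4h^2\,\one[x_i(u)>h,\ v_i>h].
\]
Divide by $r_i$, sum over $i$, and multiply by $d/N$. The first term contributes
at most $2\eps$ by \eqref{e:pool}, and each level contributes at most
$C\Lambda\eps$ by \eqref{e:level}.
\end{proof}

\section{Additional Proofs from Section~\ref{s:lower}}\label{a:lower}

\begin{proof}[Proof of Claim~\ref{c:chi}]
Since $\rho_{r-1}\le\rho_r/(8b)$, induction on $r$ gives
\[
0\le\mu^r_a\le2b\rho_r,\qquad\E(\xi^r_a)^2\le4b^2\rho_r^2\qquad\text{for all }a .
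\]
The masses of $P^0$ are the consecutive differences of $\mu^k$, together with
the two end masses $\frac12+\mu^k_1$ and $\frac12-\mu^k_N$. The end masses are
at least $\frac14$. A difference across two adjacent pieces at level $r$ is at
least $\rho_r-2b\rho_{r-1}\ge\rho_r/2$. So every mass is at least $\rho_0$.

Let $\chi_r=\sum_{a<b^r}\E(\xi^r_{a+1}-\xi^r_a)^2/(\mu^r_{a+1}-\mu^r_a)$, with
$\chi_0=0$. The common shift $J\rho_r$ cancels in every difference. By the
choice of covariance, each of the $b$ pieces contributes at most
$b^2\chi_{r-1}$. Each boundary between pieces contributes at most
$16b^4\rho_{r-1}^2/(\rho_r/2)=32b^4\gamma$. Thus
$\chi_r\le b^3\chi_{r-1}+32b^5\gamma$, and so $\chi_k\le64b^{3k+2}\gamma$. The
two end masses contribute at most $32b^2\rho_k^2=32b^2\gamma$. As $b\ge100$, we
get $\E\chi^2\le b^{3k+3}\gamma$.

If $\chi^2\le\rho_0$, then $|P(a)-P^0(a)|\le\sqrt{\rho_0P^0(a)}\le P^0(a)$ for
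all $a$, so $q^k$ is valid. By Markov's inequality, this fails with probability
at most $b^{3k+3}\gamma/\rho_0=b^{3k+3}\kappa\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose that the learner makes $m\le d\,\eps^{-\alpha_k}/b^{5k+8}$ label
queries. Since $10^6(30N)^2\le b^{2k+5}$, we have
$m\le d/(10^6b^{3k+3}\gamma)$.

For each block $j$, draw an independent copy of $q^k$, with sign $s_j$ and
special coordinate $a_j^*$. Let $P_j$ be its distribution if the copy is valid,
and $P^0$ otherwise. Give the block $n'$ rows, with labels drawn independently
from $P_j$. We will let $n'\to\infty$.

\emph{The answers.} The \emph{ideal answer} to a gradient query has coordinates
$g_j=\sum_{i\in\text{block }j}\E_{y\sim P_j}\phi_i(y)$. In a run with ideal
answers, given the $P_j$ and the transcript, the unread labels remain
independent with laws $P_j$. By Hoeffding's inequality, with probability
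$1-o(1)$ every coordinate of every answer is within $\tau n'$ of the true sum.
Such answers are legal, because $\|A\beta\|_1=n'\|\beta\|_1$. The adversary
gives the ideal answer when it is legal, and the exact sum otherwise. Also,
$L(\beta)/n'$ converges in probability, uniformly in $\beta$, to
$\bar L(\beta)=\sum_j\E_{P_j}|\beta_j-y|$. So it suffices to study the run with
ideal answers and the loss $\bar L$.

\emph{One block.} Guess $s_j=+1$ if $\wh\beta_j\le a_j^*-\frac12$, and $s_j=-1$
otherwise. Call block $j$ \emph{bad} if its copy is valid and this guess is
wrong. In a valid block, the slope of the loss on $(a_j^*-1,a_j^*)$ is
$2s_j\rho_0$. By convexity, a bad block contributes at least $\rho_0$ to
$\bar L(\wh\beta)-\min\bar L$.

Pick $j$ uniformly, and build a procedure for Claim~\ref{c:hide} as follows. It
generates all other blocks itself. It answers new label queries in block $j$
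with independent draws from $P^0$. It computes coordinate $j$ of each ideal
answer, which is an affine function of $q^k$, with one measurement. When told
$a_j^*$, it outputs the guess above.

This procedure can be coupled with the ideal run so that they agree unless one
of three events occurs. Each has probability at most $0.01$.
\begin{enumerate}
\item The copy in block $j$ is invalid. This is covered by Claim~\ref{c:chi}.
\item The ideal run reads more than $M=\lfloor100m/d\rfloor$ labels in block
$j$. This is covered by Markov's inequality.
\item The first $M$ labels, drawn from $P_j$ in one run and from $P^0$ in the
other, differ. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, an optimal
coupling makes this happen with probability at most $\sqrt{M\,\E\chi^2}\le0.01$.
\end{enumerate}
Hence block $j$ is bad with probability at least $\frac12-2k/b-0.03\ge0.45$.

\emph{All blocks.} The fraction of bad blocks has mean at least $0.45$. So it is
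at least $0.1$ with probability at least $0.35/0.9>0.38$. In that event,
$\bar L(\wh\beta)-\min\bar L\ge0.1\,d\rho_0=3\eps dN$, while $\min\bar L\le dN$.
For large $n'$, the learner therefore fails with probability greater than $1/3$.
\end{proof}

\end{document}
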